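\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\clip}{\operatorname{clip}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title[Adversarial Training without Preprocessing]{Minimax Sup-Norm Convergence of Deep Neural Network Estimators by Adversarial Training without Preprocessing}
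\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that adversarial training alone makes a deep ReLU network minimax optimal in the sup-norm, for every dimension $d$ and every H\"older smoothness $\beta$. The theorem of Imaizumi (2023) requires a preprocessing step that already converges in the sup-norm at the target rate. A recent result of Peng removes this step for shallow networks when $d=1$, $\beta\le1$ and the noise is Gaussian. We introduce an attack that redistributes the mass of each input over its neighborhood while preserving its low-order moments. Every near-minimizer of the resulting risk has squared sup-norm risk $O((\log n/n)^{2\beta/(2\beta+d)})$, which is optimal including the logarithm. The noise needs only two moments. The network must be large enough to interpolate the sample, and no upper bound is placed on its depth, width, weights or Lipschitz constant. The result follows from a pointwise oracle inequality, which also covers discontinuous targets and unknown smoothness.
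\end{abstract}

\maketitle

\section{Introduction}

This paper concerns uniform estimation of a regression function. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent draws of a pair $(X,Y)\in[0,1]^d\times\R$ with
\begin{align}
Y=f^*(X)+\xi, \label{def:model}
\end{align}
where the noise $\xi$ is centered and has finite variance. We fit a deep neural network $\hat f$ to the data and measure its error by the $L^\infty$-risk $\Ep[\|\hat f-f^*\|_{L^\infty}^2]$. We construct an adversarial training scheme that uses no preliminary estimate of $f^*$, and we prove that its $L^\infty$-risk has the exact minimax order.

\subsection{Background and Question}

Over a H\"older ball of smoothness $\beta$, the minimax $L^\infty$-risk is of order $(\log n/n)^{2\beta/(2\beta+d)}$, and local polynomial and series estimators attain it \cite{stone,chen}. Their analysis uses an explicit formula that is linear in the outputs. A trained network has no such formula, and most of its theory concerns the $L^2$-risk \cite{bauer,sh,kohler}.

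Imaizumi \cite{imaizumi} obtained a sup-norm guarantee for deep ReLU networks by adversarial training against a \emph{preprocessed output} $\hat Y$, which is a preliminary estimator of $f^*$. For depth $L$, width $W$ and attack radius $h$, the main theorem of \cite{imaizumi} bounds the $L^\infty$-risk by a constant times
\begin{align}
h^{-d}\left(\frac{(WL)^2\log(WL)\log n}{n}+(WL)^{-4\beta/d}+h^{-d}\zeta_n^2\right),
\qquad \zeta_n^2\ge\Ep\bigl[\|\hat Y-f^*\|_{L^\infty}^2\bigr]. \label{eq:old}
\end{align}
This is minimax up to a power of $\log n$ when $WL$ is tuned and $\hat Y$ is itself nearly minimax in the sup-norm. The problem must therefore be solved by another method before the network is trained.

Several works avoid a preliminary estimator. Schmidt-Hieber and Zamolodtchikov \cite{shz} prove optimal local rates for univariate Lipschitz least squares, including Lipschitz-constrained shallow networks. Peng \cite{pengLS} turns their perturbation argument into a general method. That paper shows that Lipschitz least squares is optimal for $d\le2$ and polynomially suboptimal for $d\ge3$. It also treats ReLU networks with a Lipschitz constraint, a local residual branch or a local oscillation penalty. Ding, Li, Liu and Xue \cite{ding} show that the uniform error of ReLU least squares can be as large as $n^{-1/(d+1)}$ even for very smooth targets. They obtain faster rates with smooth activations and constraints on the smoothness of the network. To our knowledge, the following question has remained open:
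\begin{center}
\textit{Can adversarial training of an ordinary deep ReLU network, with no preliminary\\ estimator, attain the minimax $L^\infty$-risk for all $d$ and all $\beta$?}
\end{center}

\subsection{Introduction to Adversarial Training}

Ordinary adversarial training \cite{goodfellow,madry} minimizes
\begin{align}
\frac1n\sum_{i=1}^n\sup_{x':\|x'-X_i\|_\infty\le h}(Y_i-f(x'))^2. \label{def:ordinary}
\end{align}
The attack is known to act as a regularizer. In linear regression it resembles the square-root Lasso \cite{ribeiro}, and in classification it produces a nonlocal total variation penalty \cite{bungert}.

The work closest to ours is Peng \cite{pengAT}. It observes that \eqref{def:ordinary} penalizes the local range of $f$ with a weight proportional to $\Ep|\xi|$. For shallow networks with $d=1$, $\beta\le1$ and Gaussian noise, Proposition~2 there bounds the $L^\infty$-risk by a constant times
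\begin{align}
h^{2\beta/(1+\beta)}+\left(\frac{\log n}{nh}\right)^2, \label{eq:peng}
\end{align}
which is minimax for a suitable $h$. The lower bounds in \cite{pengAT} exhibit two obstacles to going further. The attack causes a bias of order at least $h^{\beta/(1+\beta)}$, and the neighborhoods fail to cover the domain when $nh^d=o(\log n)$. At the covering radius $h\asymp(\log n/n)^{1/d}$, the quantity $h^{\beta/(1+\beta)}$ exceeds the minimax error whenever $d\ge3$.

\subsection{This Study}

The bias arises because the attack changes the correct output. Preprocessing responds by estimating the new output. We instead restrict the adversary to attacks under which the correct output hardly changes. An ordinary attack adds the signed measure $\delta_{x'}-\delta_{X_i}$ to the point mass at $X_i$. This measure has total variation at most two and annihilates constants. Our adversary may add any signed measure on the same neighborhood that has total variation at most two and annihilates all polynomials of degree less than $k$. We call $k$ the \emph{order} of the attack.

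Our contributions are as follows.
\begin{itemize}
\item[(i)] For $k>d$ and $\beta\le k$, we bound the $L^\infty$-risk by a constant times
\begin{align}
h^{2k\beta/(k+\beta)}+\left(\frac{\log n}{nh^d}\right)^{2k/(2k-d)}. \label{eq:new}
\end{align}
There is no preprocessing term. The best $h$ gives $(\log n/n)^{2\beta/(2\beta+d)}$.
\item[(ii)] The bound has no complexity term. It holds for all networks with $LW\gtrsim n$, $L\gtrsim\log n$ and $W\gtrsim1$, however large.
\item[(iii)] The noise may be heteroscedastic and needs only a bounded variance. The density of $X$ needs only a lower bound.
\item[(iv)] The bound follows from a pointwise inequality valid for every bounded measurable $f^*$. This gives uniform convergence away from discontinuities, and adaptation to unknown $\beta$.
\item[(v)] We also sharpen \eqref{eq:old} for the estimator of \cite{imaizumi} itself. As a consequence, our estimator can be compressed to a network of the size used there with no loss in the rate.
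\end{itemize}

The main technical step is a local energy estimate. We blend a near-minimizer with a smooth approximation of $f^*$ around a point, and show that this lowers the risk unless the error at that point is small. Comparison with a local perturbation follows \cite{shz,pengLS}, and the exponentially decaying cutoff is borrowed from the Caccioppoli and Agmon estimates for elliptic equations. The penalty induced by our attack is an empirical form of the averaged modulus of smoothness \cite{sendov}. It is related to higher-order total variation \cite{mammen,tibshirani} and, for $k=2$, to local linearity regularization \cite{qin}.

\subsection{Organization}

Section \ref{sec:setting} states the assumptions, and Section \ref{sec:estimator} defines the estimator. Section \ref{sec:main} contains the main results and Section \ref{sec:app} two applications. Section \ref{sec:conclusion} discusses the limits of the results. The proofs are in the appendix.

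\subsection{Notation}

We write $I=[0,1]^d$, $\|f\|_{L^\infty}=\sup_I|f|$, $t_+=\max\{t,0\}$ and $\clip_M(t)=\max\{-M,\min\{t,M\}\}$. Distances are taken in $\|\cdot\|_\infty$, and $\Delta_h(x)=\{x'\in I:\|x'-x\|_\infty\le h\}$. A \emph{box} is a product of intervals, and a \emph{dyadic} number is an integer power of two. For a multi-index $a$, $|a|$ is the sum of its entries. The Lebesgue average of $\phi$ over a cube $Q$ is $\langle\phi\rangle_Q$.

Let $\mP$ be the space of polynomials on $\R^d$ of total degree less than $k$. For a function $f$ bounded on a box $\Delta$, put
\[
E(f;\Delta)=\min_{p\in\mP}\sup_{x\in\Delta}|f(x)-p(x)|.
\]
This is a seminorm in $f$ and is monotone in $\Delta$. We assume $n\ge3$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $d$, $k$ and the numbers $B,C_{P_X},\underline\sigma,\bar\sigma$ introduced below.

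\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Nonparametric Regression and $L^\infty$-Risk}

Throughout, $f^*$ in \eqref{def:model} is measurable and $\|f^*\|_{L^\infty}\le B$ for a given $B\ge1$.

\begin{assumption}\label{asmp:density}
The law $P_X$ of $X$ has a density that is at least $C_{P_X}>0$ on $I$.
\end{assumption}

\begin{assumption}\label{asmp:noise}
Almost surely, $\Ep[\xi\mid X]=0$, $\Ep[\xi^2\mid X]\le\bar\sigma^2$ and $\Ep[|\xi|\mid X]\ge\underline\sigma>0$.
\end{assumption}

Assumption \ref{asmp:density} is the design condition of \cite{imaizumi}. Assumption \ref{asmp:noise} holds for every noise allowed there except $\xi\equiv0$. Its last condition can always be enforced, with $\underline\sigma=1$, by adding independent random signs to the outputs.

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. The H\"older ball $\mH^\beta$ consists of the $f\in C^\ell(I)$ with $\|\partial^af\|_{L^\infty}\le B$ for $|a|\le\ell$ and $|\partial^af(x)-\partial^af(x')|\le B\|x-x'\|_\infty^{\beta-\ell}$ for $|a|=\ell$. By Taylor's theorem,
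\begin{align}
E(f;\Delta_t(x))\le d^kBt^\beta\qquad\text{for }f\in\mH^\beta,\ \beta\le k,\ x\in I,\ t>0. \label{eq:taylor}
\end{align}

\subsection{Deep Neural Network Model}

We use the network class of \cite{imaizumi}. A network of depth $L$ is a composition of $L$ affine maps, with the ReLU function $t\mapsto t_+$ applied coordinatewise between consecutive maps. Its width is the largest dimension of a layer. The class $\mF(L,W)$ consists of the functions $f:I\to\R$ with $\|f\|_{L^\infty}\le B$ that are computed by a network of depth $L$ and width at most $W$. The parameters are arbitrary real numbers. Since $t=t_+-(-t)_+$, the class grows with $L$ when $W\ge2$. We write $\Phi_{L,W}=\inf_{f\in\mF(L,W)}\|f-f^*\|_{L^\infty}$.

An empirical risk need not attain its infimum over $\mF(L,W)$. A \emph{near-minimizer} is a measurably chosen element of $\mF(L,W)$ whose risk exceeds the infimum by at most $(\log n)/n$. For the risks below, one can be chosen from a countable subset that is dense in the sup-norm.

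\section{Adversarial Training Estimator for Regression}\label{sec:estimator}

\subsection{Adversarial Training with Preprocessing and its Limitation}

Let $\hat Y$ be a continuous random function and let $p\in[1,\infty]$. The scheme of \cite{imaizumi} minimizes
\[
R_n^{\mathrm{pre}}(f)=\frac1n\sum_{i=1}^n\sup_{x'\in I:\|x'-X_i\|_p\le h}(\hat Y(x')-f(x'))^2.
\]
An elementary argument improves \eqref{eq:old} for this scheme.

\begin{proposition}\label{prop:pre}
Suppose that Assumption \ref{asmp:density} holds and $\Ep[\|\hat Y-f^*\|_{L^\infty}^2]\le\zeta_n^2$. For all $L$, $W$ and $h\in(0,1]$, every near-minimizer $\hat f^{\mathrm{pre}}$ of $R_n^{\mathrm{pre}}$ satisfies
\[
\Ep\bigl[\|\hat f^{\mathrm{pre}}-f^*\|_{L^\infty}^2\bigr]\le Ch^{-d}\left(\frac{\log n}{n}+\Phi_{L,W}^2+\zeta_n^2\right).
\]
\end{proposition}

This removes the factor $(WL)^2\log(WL)$ and one factor $h^{-d}$. The term $\zeta_n^2$ cannot be removed. The proof shows that, for fixed $h$, the fitted network is nearly a best uniform approximation of $\hat Y$. A large network therefore reproduces $\hat Y$ together with its errors.

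\subsection{Proposed Framework of Adversarial Training}

Fix an integer $k\ge1$ and a radius $h\in(0,1]$.

\begin{definition}[Attack of order $k$]
The attack set $\mM_h(x)$ consists of the signed measures $\nu$ on $\Delta_h(x)$ such that $|\nu|(\Delta_h(x))\le2$ and $\int p\,d\nu=0$ for all $p\in\mP$. Under the attack $\nu$, the prediction $f(x)$ becomes $\int f\,d(\delta_x+\nu)$.
\end{definition}

For $k=1$, the choice $\nu=\delta_{x'}-\delta_x$ is the ordinary attack. For general $k$, examples are the finite differences $\pm2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\delta_{x'+jy}$ with nodes in $\Delta_h(x)$.

With sample weights $w_i$ and clipped outputs $\bar Y_i$ specified below, we define
\begin{align}
R_n(f)=\sum_{i=1}^nw_i\sup_{\nu\in\mM_h(X_i)}\left(\bar Y_i-\int f\,d(\delta_{X_i}+\nu)\right)^2. \label{def:risk}
\end{align}
Our estimator $\hat f$ is any near-minimizer of $R_n$ over $\mF(L,W)$.

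The inner supremum has a closed form. Write $E_i(f)=E(f;\Delta_h(X_i))$. For continuous $f$, the Hahn--Banach and Riesz representation theorems give $\sup_{\nu\in\mM_h(X_i)}\int f\,d\nu=2E_i(f)$. The attack set is symmetric, so
\begin{align}
R_n(f)=\sum_{i=1}^nw_i\rho_i(f)^2,\qquad\rho_i(f)=|\bar Y_i-f(X_i)|+2E_i(f). \label{eq:dual}
\end{align}

\subsubsection{Sample Weights and Clipping}

Let $s$ be the dyadic number in $(h/6,h/3]$. Tile $I$ by closed cubes of side $s$, called \emph{cells}. Almost surely no $X_i$ lies on the boundary of a cell, and we assume this from now on. Let $n_Q$ be the number of inputs in the cell $Q$. We set
\begin{align}
w_i=\frac{s^d}{n_Q}\ \text{ for }X_i\in Q,\qquad
\bar Y_i=\clip_{1/\psi_n(h)}(Y_i),\qquad
\psi_n(h)=\left(\frac{\log n}{nh^d}\right)^{k/(2k-d)}. \label{def:weights}
\end{align}
These quantities involve no unknown parameter, and no output is averaged with another. The weights are there because the density may be unbounded, and the clipping because the noise may have only two moments. Under the usual stronger conditions one may take $w_i=1/n$ and $\bar Y_i=Y_i$; see Proposition \ref{prop:plain}.

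\section{Main Result: $L^\infty$-Risk Analysis}\label{sec:main}

In this section and the next, the order satisfies $k>d$ unless stated otherwise. The architecture satisfies
\begin{align}
W\ge C_0,\qquad L\ge C_0\log n,\qquad LW\ge C_0n, \label{eq:size}
\end{align}
where $C_0$ is the constant of Lemma \ref{lem:network} and depends only on $(d,k)$. Both bounded width and logarithmic depth are allowed.

\subsection{Consistency}

\begin{theorem}\label{thm:consistency}
Suppose that Assumptions \ref{asmp:density} and \ref{asmp:noise} and condition \eqref{eq:size} hold, and that $f^*$ is continuous. If $h\to0$ and $nh^d/\log n\to\infty$, then $\Ep[\|\hat f-f^*\|_{L^\infty}^2]\to0$.
\end{theorem}

Networks satisfying \eqref{eq:size} can take arbitrary values in $[-B,B]$ at the sample points. Consistency is thus due to the attack and not to a restriction of the model.

\subsection{Non-Asymptotic Bound and Convergence Rate}

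The following is our main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{asmp:density} and \ref{asmp:noise} hold, that $k>d$, and that $f^*\in\mH^\beta$ with $0<\beta\le k$. For all $n\ge3$, $h\in(0,1]$ and $(L,W)$ satisfying \eqref{eq:size}, every near-minimizer $\hat f$ of \eqref{def:risk} satisfies
\[
\Ep\bigl[\|\hat f-f^*\|_{L^\infty}^2\bigr]\le C\left\{h^{2k\beta/(k+\beta)}+\left(\frac{\log n}{nh^d}\right)^{2k/(2k-d)}\right\}.
\]
The constant $C$ does not depend on $n$, $h$, $L$, $W$ or $\beta$.
\end{theorem}

The first term is the bias of the attack and the second is the stochastic error. They are equal at
\[
h_{n,\beta}=\left(\frac{\log n}{n}\right)^{\frac{k+\beta}{k(2\beta+d)}}.
\]

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $h\asymp h_{n,\beta}$.
\begin{itemize}
\item[(a)] Uniformly over $f^*\in\mH^\beta$,
\[
\Ep\bigl[\|\hat f-f^*\|_{L^\infty}^2\bigr]=O\bigl((\log n/n)^{2\beta/(2\beta+d)}\bigr).
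\]
\item[(b)] Let $(L',W')$ be any architecture with $\Phi_{L',W'}=O((\log n/n)^{\beta/(2\beta+d)})$. The same rate holds for every near-minimizer of $R_n^{\mathrm{pre}}$ over $\mF(L',W')$ with $\hat Y=\hat f$ and radius $1/2$.
\end{itemize}
\end{corollary}

For uniform design and Gaussian noise, every estimator has maximal $L^\infty$-risk over $\mH^\beta$ at least a constant times $(\log n/n)^{2\beta/(2\beta+d)}$ \cite{stone}. Since $k$ can be chosen freely, part (a) is optimal for every $d$ and $\beta$.

Part (b) produces a small network. By \cite{nagler}, networks of width $O(N)$ and depth $O(M)$ approximate $\mH^\beta$ uniformly within $O((N^2M^2\log N)^{-\beta/d})$. Hence one can take $L'W'\asymp(n/\log n)^{d/(4\beta+2d)}$.

Theorems \ref{thm:consistency} and \ref{thm:main} follow from a pointwise oracle inequality that assumes no smoothness. Define
\begin{align*}
\omega(x,t)&=\sup\{E(f^*;\Delta_t(x')):x'\in\Delta_{t\log n}(x)\},\\
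\alpha_h(x)&=\inf_{0<t\le1}\{(h/t)^k+\omega(x,t)\}.
\end{align*}

\begin{theorem}\label{thm:pointwise}
Suppose that Assumptions \ref{asmp:density} and \ref{asmp:noise} and condition \eqref{eq:size} hold, that $k>d$, and that $h\in(0,1]$. On an event of probability at least $1-Cn^{-2}$, every near-minimizer $\hat f$ of \eqref{def:risk} satisfies
\[
|\hat f(x)-f^*(x)|\le C\{\alpha_h(x)+\psi_n(h)\}\qquad\text{for all }x\in I.
\]
\end{theorem}

\begin{proposition}\label{prop:plain}
Theorems \ref{thm:consistency}, \ref{thm:main} and \ref{thm:pointwise} remain true under either or both of the following changes.
\begin{itemize}
\item[(a)] The density of $X$ is also bounded above, and $w_i=1/n$.
\item[(b)] The noise is sub-Gaussian given $X$ with a fixed parameter, and $\bar Y_i=Y_i$. In this case $k=d$ is also allowed.
\end{itemize}
The constants then depend also on the upper bound of the density or on the sub-Gaussian parameter.
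\end{proposition}

For $k=d=1$, the expression \eqref{eq:new} reduces to the bound \eqref{eq:peng} that Peng obtained for the ordinary attack.

\subsection{Proof Overview}

The proof uses a second scale $r\gg h$, which plays the role of a bandwidth, and the target accuracy $\kappa\asymp(h/r)^k$. Let $g$ be a smoothed version of $f^*$ at scale $r$, and put $u=\hat f-g$.

First, we show that $\hat f$ nearly minimizes $R_n$ among all continuous functions bounded by $B$. By \eqref{eq:dual}, the risk of such a function is certified by $n$ values and $n$ polynomials. A maximum of $2n$ simple functions has the same certificate, and a network satisfying \eqref{eq:size} can compute it to high accuracy.

Second, we control the correlation between the noise and $u$. We write $u=v+(u-v)$, where $v$ is smooth and $|u-v|(X_i)\le E_i(u)$. Fitting the noise with the rough part $u-v$ gains at most about $2|\xi_i|E_i(u)$, while the attack charges about $4|\xi_i|E_i(u)$ for it. The smooth part is handled by integration by parts, which requires only bounds on sums of the noise over boxes. No covering number of $\mF(L,W)$ is used.

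Third, we compare $\hat f$ with $(1-\chi)\hat f+\chi g$, where $\chi$ decays exponentially away from a point $x_0$. This bounds the local averages of $u(X_i)^2$ and of $E_i(u)$ by $C\kappa^2$. The second average controls the integral of the $k$-th derivatives of $v$. Since $k\ge d$, a Sobolev inequality then gives $|u(x_0)|\le C\kappa$.

\section{Applications}\label{sec:app}

\subsection{Extension to Non-Smooth Functions}

\subsubsection{Motivation and Setting}

Sup-norm convergence for non-smooth targets is posed as a future direction in \cite{imaizumi}. A continuous estimator cannot converge uniformly across a jump. One can, however, ask that a jump does not affect the estimator elsewhere. We say that $f^*$ is \emph{$\beta$-smooth off} a set $\Sigma\subset I$ if, on every $\Delta_t(x)$ disjoint from $\Sigma$, it agrees with some element of $\mH^\beta$. The set $\Sigma$ is arbitrary and unknown.

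\subsubsection{Error Analysis}

\begin{proposition}\label{prop:jump}
Suppose that Assumptions \ref{asmp:density} and \ref{asmp:noise} and condition \eqref{eq:size} hold, and that $f^*$ is $\beta$-smooth off $\Sigma$ with $\beta\le k$. Let $h=h_{n,\beta}$. Let $I_n$ be the set of points of $I$ at distance greater than $2(\log n/n)^{1/(2\beta+d)}\log n$ from $\Sigma$. Then
\[
\Ep\Bigl[\sup_{x\in I_n}|\hat f(x)-f^*(x)|^2\Bigr]\le C(\log n/n)^{2\beta/(2\beta+d)}.
\]
\end{proposition}

\subsection{Adaptation to Unknown Smoothness}

\subsubsection{Motivation and Setting}

Condition \eqref{eq:size} does not involve $\beta$, so only the radius has to be selected. We use Lepski's method \cite{lepski}. Let $\mG$ be the set of dyadic numbers in $[1/n,1]$, and let $\hat f_h$ be the estimator with radius $h$. For a threshold $A>0$, put
\[
\hat h=\max\bigl\{h\in\mG:\|\hat f_h-\hat f_{h'}\|_{L^\infty}\le A\psi_n(h')\text{ for all }h'\in\mG\text{ with }h'\le h\bigr\}.
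\]

\subsubsection{Error Analysis}

\begin{proposition}\label{prop:adapt}
Suppose that Assumptions \ref{asmp:density} and \ref{asmp:noise} and condition \eqref{eq:size} hold. There is $A_0\ge1$, depending only on $(d,k,B,C_{P_X},\underline\sigma,\bar\sigma)$, such that for all $A\ge A_0$, $n\ge8$ and $\beta\in(0,k]$,
\[
\sup_{f^*\in\mH^\beta}\Ep\bigl[\|\hat f_{\hat h}-f^*\|_{L^\infty}^2\bigr]\le CA^2(\log n/n)^{2\beta/(2\beta+d)}.
\]
\end{proposition}

\section{Conclusion and Discussion}\label{sec:conclusion}

An attack that preserves low-order moments removes the need for preprocessing. With this attack, arbitrarily large ReLU networks attain the exact minimax $L^\infty$-risk for every dimension and smoothness, under noise with only two moments.

The results have three limits. First, the one-stage estimator needs $LW\gtrsim n$, and we reach smaller networks only through the second stage in Corollary \ref{cor:rate}(b). Second, as in \cite{imaizumi}, we analyze global near-minimizers and make no claim about gradient methods. Third, our proof needs $k\ge d$. It does not decide the smallest sufficient order, nor the question in \cite{pengAT} about the ordinary attack in several dimensions.

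\appendix

\section{Proof for Main Result in Section \ref{sec:main}}

\subsection{Overview}

We prove a deterministic estimate, verify its hypotheses with high probability, and show that networks are rich enough for it to apply. We then combine these three facts. The analytic Lemmas \ref{lem:smooth} and \ref{lem:parts} are proved in Appendix \ref{app:support}.

Let $\mC_B$ be the set of continuous functions from $I$ to $[-B,B]$. For a dyadic $r\in[s,1]$, we tile $I$ by cubes of side $r$, called \emph{blocks}. Each block is a union of cells. We put $\kappa=(s/r)^k$. For $x_0\in I$ and $\gamma\in(0,1]$, define
\[
\chi(x)=\exp\Bigl(-\gamma\sqrt{1+\|x-x_0\|_2^2/r^2}\Bigr),\qquad\chi_i=\chi(X_i).
\]
All derivatives of positive order of $y\mapsto\sqrt{1+\|y\|_2^2}$ are bounded. Hence, with $C$ depending only on $(d,k)$,
\begin{align}
|\partial^a\chi|\le C\gamma r^{-|a|}\chi\quad(1\le|a|\le k),\qquad
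\chi(x)\le C\chi(x')\quad(\|x-x'\|_\infty\le r). \label{eq:chi}
\end{align}
Moreover $0<\chi\le1$, $\chi(x_0)\ge e^{-1}$ and $\int_I\chi\le C\gamma^{-d}r^d$.

\subsection{Local Energy Estimate}

\begin{proposition}\label{prop:energy}
Let $k\ge d$ and $\Lambda\ge1$. There are constants $c_0\in(0,1/6]$, $\gamma\in(0,1]$ and $C$, depending only on $(d,k,\Lambda)$, with the following property. Let $r\le1$ be dyadic with $s/r\le c_0$, and let $g\in\mC_B$. Let $w_i\ge0$ and $\bar Y_i\in\R$ be arbitrary, and decompose $z_i=\bar Y_i-g(X_i)$ in any way as $z_i=b_i+\bar\xi_i$. Suppose that
\begin{itemize}
\item[(C1)] for every cell $Q$, both $\sum_{X_i\in Q}w_i$ and $\sum_{X_i\in Q}w_i|z_i|$ lie in $[s^d/\Lambda,\Lambda s^d]$;
\item[(C2)] for every box $\Pi$ contained in a block, $|\sum_{X_i\in\Pi}w_i\bar\xi_i|\le\gamma\kappa r^d$.
\end{itemize}
If $f\in\mC_B$ and $R_n(f)\le\inf_{\mC_B}R_n+\eta$, then for every $x_0\in I$,
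\[
|f(x_0)-g(x_0)|\le C\,\frac{\eta+\mD}{\kappa r^d},\qquad
\mD=\sum_{i=1}^nw_i\chi_i\bigl(\kappa^2+b_i^2+E_i(g)^2+|z_i|E_i(g)\bigr).
\]
\end{proposition}

\begin{proof}
We take $c_0$ from Lemma \ref{lem:smooth}. Then $h<6s\le r$. The value of $\gamma$ is chosen in Step 5, and the constants before that step do not depend on it.

Put $u=f-g$, $u_i=u(X_i)$, $U_i=E_i(u)$, $F_i=E_i(f)$ and $G_i=E_i(g)$. Define the local energy
\[
\mA=\sum_{i=1}^nw_i\chi_i\bigl(u_i^2+U_i^2+|z_i|U_i\bigr).
\]
Apply Lemma \ref{lem:smooth} to $u$, and let $v,p_Q,e,m,V$ be as defined there. Write $v_i=v(X_i)$. If $X_i\in Q$, then $Q^{**}\subset\Delta_{3s}(X_i)\subset\Delta_h(X_i)$. Therefore
\begin{align}
|u_i-v_i|\le e_Q\le U_i,\qquad m_Q\le|u_i|\qquad(X_i\in Q). \label{eq:cell}
\end{align}

\textit{Step 1: Control of the smooth part.}
By \eqref{eq:chi}, \eqref{eq:cell} and the lower bounds in (C1),
\[
\int_I\chi\,(m^2+e^2+e)\le C\mA,\qquad\kappa^2\int_I\chi\le C\mD.
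\]
Apply Lemma \ref{lem:smooth}(iii) on each block with $q=1$ and $q=2$. The values of $\chi$ on a block are comparable, $\kappa\le1$, and $\kappa m\le\kappa^2+m^2$. Hence
\begin{align}
\int_I\chi\,(e+\kappa V+\kappa^2V^2)\le C\int_I\chi\,(\kappa^2+m^2+e+e^2)\le C(\mA+\mD). \label{eq:V}
\end{align}

\textit{Step 2: The noise term.}
On each block $S$, apply Lemma \ref{lem:parts} to $\phi=\chi v$ and $\mu=\sum_{X_i\in S}w_i\bar\xi_i\delta_{X_i}$. Since $k\ge d$, the Leibniz rule and \eqref{eq:chi} give $r^{|a|}|\partial^a(\chi v)|\le C\chi V$ for $a\in\{0,1\}^d$. By (C2) and \eqref{eq:V},
\begin{align}
\Bigl|\sum_iw_i\chi_i\bar\xi_iv_i\Bigr|\le C\gamma\kappa\int_I\chi V\le C\gamma(\mA+\mD). \label{eq:noise}
\end{align}

\textit{Step 3: Lower bound on the local excess risk.}
We have $4|z_i-u_i|F_i\ge3(|z_i|-|u_i|)F_i$ and $3|u_i|F_i\le\frac34u_i^2+3F_i^2$. Hence
\[
\rho_i(f)^2=(z_i-u_i)^2+4|z_i-u_i|F_i+4F_i^2\ge z_i^2-2z_iu_i+\tfrac14u_i^2+F_i^2+3|z_i|F_i.
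\]
Also $F_i\ge U_i-G_i$, $F_i^2\ge\frac12U_i^2-G_i^2$ and $\rho_i(g)^2=z_i^2+4|z_i|G_i+4G_i^2$. It follows that
\[
\rho_i(f)^2-\rho_i(g)^2\ge\tfrac14u_i^2+\tfrac12U_i^2+3|z_i|U_i-2z_iu_i-7|z_i|G_i-5G_i^2.
\]
Write $z_iu_i=z_i(u_i-v_i)+b_iv_i+\bar\xi_iv_i$. By \eqref{eq:cell},
\[
2|z_i(u_i-v_i)|\le2|z_i|U_i,\qquad
2|b_iv_i|\le2|b_i|(|u_i|+U_i)\le\tfrac18u_i^2+\tfrac14U_i^2+12b_i^2.
\]
We multiply by $w_i\chi_i$, sum over $i$ and use \eqref{eq:noise}. This gives
\begin{align}
\sum_iw_i\chi_i\{\rho_i(f)^2-\rho_i(g)^2\}\ge\tfrac18\mA-12\mD-C\gamma(\mA+\mD). \label{eq:lower}
\end{align}

\textit{Step 4: Upper bound on the local excess risk.}
The function $f^\sharp=(1-\chi)f+\chi g$ belongs to $\mC_B$. For each $i$ it equals $(1-\chi_i)f+\chi_ig-(\chi-\chi_i)u$, and the last term vanishes at $X_i$. Thus
\begin{align}
\rho_i(f^\sharp)\le(1-\chi_i)\rho_i(f)+\chi_i\rho_i(g)+2\Gamma_i,\qquad\Gamma_i=E_i\bigl((\chi-\chi_i)u\bigr). \label{eq:blend}
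\end{align}
Let $Q$ be the cell of $X_i$, and put $V_i=\langle V\rangle_Q$. We claim that
\begin{align}
\Gamma_i\le C\gamma\chi_i(U_i+\kappa V_i). \label{eq:comm}
\end{align}

Write $\Delta=\Delta_h(X_i)$, and choose $p_i\in\mP$ with $\sup_\Delta|u-p_i|=U_i$. Since $\chi_ip_i\in\mP$,
\[
\Gamma_i\le U_i\sup_\Delta|\chi-\chi_i|+E_i(\chi p_i)\le C\gamma\chi_iU_i+E_i(\chi p_i).
\]
On $Q$ we have $|p_i-p_Q|\le U_i+e_Q\le2U_i$. Decompose $p_i=v+(p_Q-v)+(p_i-p_Q)$. Inequality \eqref{eq:poly}, applied to $\partial^ap_i$ and to $p_i-p_Q$, together with Lemma \ref{lem:smooth}(ii), gives
\[
\sup_\Delta|\partial^ap_i|\le C\langle|\partial^ap_i|\rangle_Q\le C\bigl(r^{-|a|}V_i+s^{-|a|}U_i\bigr)\qquad(|a|<k).
\]
In a derivative of order $k$ of $\chi p_i$, at least one derivative falls on $\chi$. Taylor's theorem and \eqref{eq:chi} therefore yield
\[
E_i(\chi p_i)\le Ch^k\gamma\chi_i\sum_{j=0}^{k-1}r^{j-k}\bigl(r^{-j}V_i+s^{-j}U_i\bigr)\le C\gamma\chi_i(\kappa V_i+U_i),
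\]
where we used $h<6s$ and $s\le r$. This proves \eqref{eq:comm}.

Both $\rho_i(f)$ and $\rho_i(g)$ are at most $|z_i|+|u_i|+2U_i+2G_i$. We square \eqref{eq:blend} and use convexity and \eqref{eq:comm} to obtain
\begin{align*}
\rho_i(f^\sharp)^2-(1-\chi_i)\rho_i(f)^2-\chi_i\rho_i(g)^2
&\le4\Gamma_i\bigl(|z_i|+|u_i|+2U_i+2G_i+\Gamma_i\bigr)\\
&\le C\gamma\chi_i\bigl(|z_i|U_i+u_i^2+U_i^2+G_i^2+|z_i|\kappa V_i+\kappa^2V_i^2\bigr).
\end{align*}
By the upper bounds in (C1) and Jensen's inequality,
\[
\sum_iw_i\chi_i\bigl(|z_i|\kappa V_i+\kappa^2V_i^2\bigr)\le C\int_I\chi\,(\kappa V+\kappa^2V^2).
\]
Since $R_n(f)\le R_n(f^\sharp)+\eta$, summing over $i$ and using \eqref{eq:V} gives
\begin{align}
\sum_iw_i\chi_i\{\rho_i(f)^2-\rho_i(g)^2\}\le\eta+C\gamma(\mA+\mD). \label{eq:upper}
\end{align}

\textit{Step 5: Combining the bounds.}
By \eqref{eq:lower} and \eqref{eq:upper}, $\frac18\mA\le\eta+12\mD+C\gamma(\mA+\mD)$. Choose $\gamma$ so that $C\gamma\le1/16$ in this inequality. Then $\mA\le C(\eta+\mD)$.

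Let $Q\subset S$ be a cell and a block containing $x_0$. Lemma \ref{lem:parts} with $\mu=\delta_{x_0}$ gives $|v(x_0)|\le C\langle V\rangle_S$. Since $k\ge d$,
\[
|u(x_0)-v(x_0)|\le e_Q\le(r/s)^d\langle e\rangle_S\le\kappa^{-1}\langle e\rangle_S.
\]
Finally $\chi\ge c$ on $S$. Thus \eqref{eq:V} gives
\[
|u(x_0)|\le\frac{C}{\kappa r^d}\int_I\chi\,(e+\kappa V)\le C\,\frac{\mA+\mD}{\kappa r^d}\le C\,\frac{\eta+\mD}{\kappa r^d}.\qedhere
\]
\end{proof}

\subsection{Probability Bounds}

We return to the choices in \eqref{def:weights}, with $k>d$. Write
\[
N=\frac{nh^d}{\log n},\qquad\psi=\psi_n(h)=N^{-k/(2k-d)},\qquad\tau=1/\psi,\qquad\bar\xi_i=\bar Y_i-\Ep[\bar Y_i\mid X_i].
\]
If $N\ge1$, then $N^{1/2}\le\tau\le N\le n$. Since $|y-\clip_\tau(y)|\le y^2/\tau$, the clipping bias satisfies
\begin{align}
\bigl|\Ep[\bar Y_i\mid X_i]-f^*(X_i)\bigr|\le(B^2+\bar\sigma^2)\psi. \label{eq:clipbias}
\end{align}

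\begin{lemma}\label{lem:prob}
There are constants $\Lambda\ge1$, $N_0\ge6^d$ and $C$ with the following property. Let $N\ge N_0$, and fix a non-random $g\in\mC_B$ and a dyadic $r\in[s,1]$. With probability at least $1-Cn^{-3}$, condition {\rm(C1)} holds and every box $\Pi$ contained in a block satisfies
\begin{align}
\Bigl|\sum_{X_i\in\Pi}w_i\bar\xi_i\Bigr|\le C\left(\sqrt{\frac{r^d\log n}{n}}+\frac{\tau\log n}{n}\right). \label{eq:boxes}
\end{align}
\end{lemma}

\begin{proof}
There are $s^{-d}\le6^dn/(N\log n)\le n$ cells, and $\Ep[n_Q]\ge C_{P_X}ns^d\ge cN\log n$. For large $N_0$, the Chernoff bound shows that $n_Q\ge C_{P_X}ns^d/2$ for all $Q$, with probability at least $1-n^{-3}$. We condition on such a design. Then $w_i\le C/n$ and $\sum_{X_i\in Q}w_i=s^d$. For (C1), it remains to bound the mean of $|z_i|$ in each cell from both sides.

We have $\Ep[(\pm\xi)_+\mid X]\ge\underline\sigma/2$. The Paley--Zygmund inequality gives
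\[
\Pr(\pm\xi\ge\underline\sigma/4\mid X)\ge\pi_0:=\underline\sigma^2/(16\bar\sigma^2).
\]
Take $N_0$ so large that $\tau\ge B+\underline\sigma$. Then each of the events $\pm(\bar Y_i-f^*(X_i))\ge\underline\sigma/4$ has conditional probability at least $\pi_0$. Whatever the value of $g(X_i)$, one of these two events implies $|z_i|\ge\underline\sigma/4$. By the Chernoff bound, the mean of $|z_i|$ in $Q$ is at least $\pi_0\underline\sigma/8$, except with probability $\exp(-\pi_0n_Q/8)$.

For the other side, $|z_i|\le|\bar Y_i|+B$. The variables $|\bar Y_i|$ lie in $[0,\tau]$ and have conditional mean at most $B+\bar\sigma$. By the Chernoff bound, their mean in $Q$ exceeds $2(B+\bar\sigma)$ with probability at most $\exp(-(B+\bar\sigma)n_Q/(3\tau))$. Here $n_Q/\tau\ge cN^{(k-d)/(2k-d)}\log n$. Since $k>d$, both exceptional probabilities are at most $n^{-4}$ for large $N_0$. A union bound over the cells gives (C1).

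For a fixed box in a block, the sum in \eqref{eq:boxes} has independent centered terms bounded by $C\tau/n$. Its variance is at most $(B^2+\bar\sigma^2)\sum_{X_i\in\Pi}w_i^2\le Cr^d/n$. Boxes cut out at most $(n+1)^{2d}$ subsets of the design. Bernstein's inequality and a union bound over these subsets give \eqref{eq:boxes}.
\end{proof}

\subsection{Realization by Networks}

\begin{lemma}\label{lem:network}
There is $C_0$, depending only on $(d,k)$, with the following property. Suppose that \eqref{eq:size} holds and $h\ge1/n$, and put $\epsilon=Bn^{-3}$. For every $f\in\mC_B$ there is $\tilde f\in\mF(L,W)$ such that, for all $i$,
\[
|\tilde f(X_i)-f(X_i)|\le\epsilon,\qquad E_i(\tilde f)\le E_i(f)+\epsilon.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $(d,k)$. Put $F_i=E_i(f)\le B$, and let $p_i\in\mP$ attain $F_i$. Then $|p_i|\le2B$ on $\Delta_h(X_i)$, which contains a cube of side $h$. By rescaling, the monomial coefficients of $p_i$ are at most $CBh^{-k}\le CBn^k$ in absolute value.

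For every integer $j\ge1$, each monomial of degree less than $k$ is approximated on $I$ within $2^{-j}$ by a ReLU network of width at most $C$ and depth at most $Cj$ \cite[Proposition 4.1]{lu}. Hence one network of width $C$ and depth $C\log n$ computes approximate monomials with the following property: substituting them into $p_i$ gives a function $\tilde p_i$ with $\|\tilde p_i-p_i\|_{L^\infty}\le\epsilon/2$, for every $i$.

Let $D_i(x)=\sum_{j=1}^d\{(x_j-X_{ij}-h)_++(X_{ij}-x_j-h)_+\}$. Its zero set in $I$ is $\Delta_h(X_i)$. For $M>0$, define
\[
\phi_i=\tilde p_i-F_i-MD_i,\qquad
\phi_{n+i}(x)=f(X_i)-M\|x-X_i\|_1,\qquad
\tilde f=\clip_B\Bigl(\max_{1\le j\le2n}\phi_j\Bigr).
\]
The continuous function $p_i-F_i-f$ is non-positive on $\Delta_h(X_i)$. It is therefore below $\epsilon/2$ on a relatively open neighborhood of that set, outside which $D_i$ is bounded away from zero. Thus $\phi_i\le f+\epsilon$ on $I$ for all large $M$. The same argument applies to $\phi_{n+i}$. Fix $M$ so large that all $2n$ inequalities hold. Since $f\ge-B$, we get $\tilde f\le f+\epsilon$ on $I$.

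Since $f\le B$, we also have $\tilde f(X_i)\ge f(X_i)$, which gives the first claim. On $\Delta_h(X_i)$ we have $p_i-F_i\le f\le B$ and $\phi_i\ge p_i-F_i-\epsilon$. Hence, on that set,
\[
p_i-F_i-\epsilon\le\tilde f\le f+\epsilon\le p_i+F_i+\epsilon.
\]
This gives the second claim.

It remains to count layers. We carry $x$ and the approximate monomials through all later layers, using at most $C$ units per layer. From these, each $\phi_j$ is computed by one hidden layer with at most $C$ units. When $W\ge C_0$, we can split the width into $J$ lanes of constant width, with $\min\{cW,2n\}\le J\le2n$. Each lane keeps a running maximum of at most $\lceil2n/J\rceil$ of the $\phi_j$. By $\max\{t,t'\}=t+(t'-t)_+$, this takes two layers per function. A binary tree of depth $\lceil\log_2J\rceil$ combines the lanes, and one more layer clips the result. The total depth is at most $C(\log n+n/W)$, which is at most $L$ when $C_0$ is large.
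\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
Take $\Lambda$ and $N_0$ from Lemma \ref{lem:prob}, and then $c_0$ and $\gamma$ from Proposition \ref{prop:energy}. If $N<N_0$, then $\psi\ge c$ and the claim follows from $|\hat f-f^*|\le2B$. We therefore assume $N\ge N_0$. In particular, $h\ge1/n$.

\textit{Step 1: The event.}
Let $K\ge\gamma^{-k}$ be a constant fixed below. Call a dyadic $r\le1$ \emph{admissible} if $s/r\le c_0$ and $\kappa=(s/r)^k\ge K\psi$. There are at most $1/s\le n$ admissible values. We have $\psi^{(2k-d)/k}=1/N$ and $\tau(\log n)/n=h^d\psi^{(k-d)/k}$. Hence every admissible $r$ satisfies
\begin{align}
r^d\kappa^2=s^d\kappa^{(2k-d)/k}\ge\frac{K}{6^d}\frac{\log n}{n},\qquad
r^d\kappa=s^d\kappa^{(k-d)/k}\ge\frac{K^{1/k}}{6^d}\frac{\tau\log n}{n}. \label{eq:scales}
\end{align}
The right side of \eqref{eq:boxes} is thus at most $C(K^{-1/2}+K^{-1/k})\kappa r^d$, with $C$ independent of $K$. Fix $K$ so that this is at most $\gamma\kappa r^d$.

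For admissible $r$, let $T_rf^*$ be the function given by Lemma \ref{lem:smooth} with side length $r$. Define the non-random function
\[
g_r=\clip_B\Bigl(\frac{B}{B+\kappa}T_rf^*\Bigr)\in\mC_B.
\]
By Lemma \ref{lem:prob}, with probability at least $1-Cn^{-2}$, conditions (C1) and (C2) hold for all admissible $r$ with $g=g_r$ and $b_i=\Ep[\bar Y_i\mid X_i]-g_r(X_i)$. We work on this event.

\textit{Step 2: Near-minimality over $\mC_B$.}
Since $\sum_iw_i\le1$, Lemma \ref{lem:network} and \eqref{eq:dual} give
\[
\inf_{\mF(L,W)}R_n^{1/2}\le\inf_{\mC_B}R_n^{1/2}+3Bn^{-3}.
\]
Also $\inf_{\mC_B}R_n\le R_n(0)\le\max_i\bar Y_i^2\le n^2$. Therefore $R_n(\hat f)\le\inf_{\mC_B}R_n+\eta$ with $\eta=C(\log n)/n$. By \eqref{eq:scales}, $\eta\le Cr^d\kappa^2$ for every admissible $r$.

\textit{Step 3: The scale at a point.}
Fix $x_0\in I$ and put $\lambda=\alpha_h(x_0)+\psi$. If $2^kK\lambda>c_0^k$, the claim at $x_0$ again follows from $|\hat f-f^*|\le2B$. Otherwise, choose $t\in(0,1]$ with $(h/t)^k+\omega(x_0,t)\le\lambda$. Choose the dyadic $r$ for which $K\lambda\le\kappa<2^kK\lambda$. Then $s/r\le c_0$ and
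\[
r\le s(K\lambda)^{-1/k}\le K^{-1/k}t/3,
\]
so $r$ is admissible.

\textit{Step 4: The bound on $\mD$.}
Let $x\in\Delta_{t\log n}(x_0)$ lie in the block $S$. Then $S^{**}\subset\Delta_{3r}(x)\subset\Delta_t(x)$, so $E(f^*;S^{**})\le\omega(x_0,t)\le\kappa$. Lemma \ref{lem:smooth}(i) and (ii) show that, on $\Delta_{t\log n}(x_0)$,
\[
|T_rf^*-f^*|\le\kappa,\qquad|\partial^aT_rf^*|\le C\kappa r^{-k}\quad(|a|=k).
\]
On this set the clipping in $g_r$ is therefore inactive, and $|g_r-f^*|\le2\kappa$.

Suppose first that $\|X_i-x_0\|_\infty\le\frac12t\log n$. Since $h\le r\le t/3$, we have $\Delta_h(X_i)\subset\Delta_{t\log n}(x_0)$. Taylor's theorem gives $E_i(g_r)\le Ch^k\kappa r^{-k}\le C\kappa^2$, and \eqref{eq:clipbias} gives $|b_i|\le C\kappa$.

For the other indices we have $E_i(g_r)\le B$, $|b_i|\le C$ and
\[
\chi_i\le\exp\Bigl(-\frac{\gamma t\log n}{2r}\Bigr)\le n^{-\gamma K^{1/k}}\le\frac1n.
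\]
By (C1), \eqref{eq:chi} and \eqref{eq:scales},
\[
\mD\le C\kappa^2\sum_iw_i\chi_i(1+|z_i|)+\frac Cn\sum_iw_i(1+|z_i|)\le C\kappa^2\int_I\chi+\frac Cn\le Cr^d\kappa^2.
\]
Proposition \ref{prop:energy} now gives $|\hat f(x_0)-g_r(x_0)|\le C\kappa$. Hence $|\hat f(x_0)-f^*(x_0)|\le C\kappa\le C\lambda$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:consistency} and \ref{thm:main}]
The error is at most $2B$ outside the event of Theorem \ref{thm:pointwise}, and $\psi_n(h)\ge1/n$. Thus
\[
\Ep\bigl[\|\hat f-f^*\|_{L^\infty}^2\bigr]\le C\bigl\{\|\alpha_h\|_{L^\infty}^2+\psi_n(h)^2\bigr\}.
\]
If $f^*$ is continuous, the choice $t=\sqrt h$ and uniform continuity show that $\|\alpha_h\|_{L^\infty}\to0$ as $h\to0$. If $f^*\in\mH^\beta$, the choice $t=h^{k/(k+\beta)}$ and \eqref{eq:taylor} give
\begin{align}
\|\alpha_h\|_{L^\infty}\le(1+d^kB)\,h^{k\beta/(k+\beta)}. \label{eq:alpha}
\end{align}
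Both theorems follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Direct substitution gives
\begin{align}
h_{n,\beta}^{k\beta/(k+\beta)}=\psi_n(h_{n,\beta})=(\log n/n)^{\beta/(2\beta+d)}. \label{eq:balance}
\end{align}
This proves (a). Part (b) follows from (a) and Proposition \ref{prop:pre}, which allows $\hat Y$ to depend on the sample.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Proposition \ref{prop:energy} and Lemma \ref{lem:network} do not depend on the choices in \eqref{def:weights}. We check the remaining steps.

(a) The Chernoff bound now gives $cns^d\le n_Q\le Cns^d$ for all cells. The weights $1/n$ are constant on each cell and sum to between $cs^d$ and $Cs^d$ there. They are at most $C/n$ and have total mass at most one. The proofs above use no other property of the weights.

(b) The clipping bias vanishes, and the lower bound in (C1) is proved as before. Since $\Ep[e^{|Y_i|}\mid X_i]\le C$, Markov's inequality shows that the mean of $|Y_i|$ in $Q$ exceeds a suitable constant with probability at most $e^{-n_Q}$. This gives the upper bound in (C1). The sub-Gaussian tail bound gives \eqref{eq:boxes} without its second term, so the second inequality in \eqref{eq:scales} is not needed. These were the only two uses of $k\ne d$. Finally, the bound $\max_i|Y_i|\le n$ used in Step 2 of the proof of Theorem \ref{thm:pointwise} holds with probability at least $1-Cn^{-2}$.
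\end{proof}

\section{Proof for Applications}

\begin{proof}[Proof of Proposition \ref{prop:jump}]
Put $t=(\log n/n)^{1/(2\beta+d)}$, so that $(h/t)^k=t^\beta$. If $x\in I_n$ and $x'\in\Delta_{t\log n}(x)$, then $\Delta_t(x')$ is disjoint from $\Sigma$. By \eqref{eq:taylor}, $\alpha_h\le Ct^\beta$ on $I_n$. The claim follows from Theorem \ref{thm:pointwise} and \eqref{eq:balance}, since the exceptional event contributes at most $Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adapt}]
By Theorem \ref{thm:pointwise} and \eqref{eq:alpha}, there is a constant $C_1\ge1$ such that, with probability at least $1-C/n$,
\[
\|\hat f_h-f^*\|_{L^\infty}\le C_1\{h^{k\beta/(k+\beta)}+\psi_n(h)\}\qquad\text{for all }h\in\mG.
\]
The exponent in $h_{n,\beta}$ is at most $1/d$, so $2/n\le h_{n,\beta}\le1$ for $n\ge8$. Let $h_*$ be the element of $\mG$ in $(h_{n,\beta}/2,h_{n,\beta}]$. For $h\le h_*$, the bound above is at most $2C_1\psi_n(h)$.

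The function $\psi_n$ is decreasing. Hence $\|\hat f_{h_*}-\hat f_h\|_{L^\infty}\le4C_1\psi_n(h)$ for all $h\le h_*$ in $\mG$. With $A_0=4C_1$ we obtain $\hat h\ge h_*$, and so
\[
\|\hat f_{\hat h}-f^*\|_{L^\infty}\le(A+2C_1)\psi_n(h_*)\le2^{d+1}A\,\psi_n(h_{n,\beta}).
\]
We conclude by \eqref{eq:balance}, since the exceptional event contributes at most $C/n$.
\end{proof}

\section{Supportive Result}\label{app:support}

Constants in this section depend only on $(d,k)$. All norms on $\mP$ are equivalent. By rescaling, for $p\in\mP$, a cube $Q$ of side $s$ and a point $x$ within distance $6s$ of $Q$,
\begin{align}
|\partial^ap(x)|\le Cs^{-|a|}\langle|p|\rangle_Q\qquad(|a|\le k). \label{eq:poly}
\end{align}
We also use the interpolation inequality for intermediate derivatives \cite[Theorem 5.2]{adams}. For a smooth $\phi$ on a cube $S$ of side $r$ and $q\in\{1,2\}$, it gives
\begin{align}
\int_S\Bigl(\sum_{|a|\le k}r^{|a|}|\partial^a\phi|\Bigr)^q\le C\int_S\Bigl(|\phi|^q+r^{kq}\sum_{|a|=k}|\partial^a\phi|^q\Bigr). \label{eq:interp}
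\end{align}

The first lemma is the classical gluing of local polynomial approximations. The constant one in part (i) is essential in Step 3 of the proof of Proposition \ref{prop:energy}. For a cube $Q\subset I$, let $Q^*$ and $Q^{**}$ be the sets of points of $I$ within one and two side lengths of $Q$, respectively.

\begin{lemma}\label{lem:smooth}
Let $s\le1$ be any dyadic number, tile $I$ by closed cubes $Q$ of side $s$, and let $u:I\to\R$ be bounded. Put $e_Q=E(u;Q^{**})$ and $m_Q=\inf_Q|u|$. Let $e$ and $m$ be the step functions with these values. There are a smooth function $v=T_su$ and polynomials $p_Q\in\mP$ with the following properties.
\begin{itemize}
\item[(i)] On $Q$, $|u-v|\le e_Q$ and $|u-p_Q|\le e_Q$.
\item[(ii)] On $Q$, $|\partial^a(v-p_Q)|\le Cs^{-|a|}e_Q$ for $|a|\le k$. In particular, $|\partial^av|\le Cs^{-k}e_Q$ for $|a|=k$.
\item[(iii)] There is $c_0\in(0,1/6]$, depending only on $(d,k)$, such that the following holds. Let $r\le1$ be dyadic with $s/r\le c_0$. Put $\kappa=(s/r)^k$ and $V=\sum_{|a|\le k}r^{|a|}|\partial^av|$. For every block $S$ of side $r$ and $q\in\{1,2\}$,
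\[
\int_SV^q\le C\int_S\bigl(m^q+\kappa^{-q}e^q\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take smooth functions $\varphi_Q\ge0$ with $\sum_Q\varphi_Q=1$ on $I$, such that $\varphi_Q$ vanishes at distance at least $s/2$ from $Q$ and $|\partial^a\varphi_Q|\le Cs^{-|a|}$ for $|a|\le k$. They are obtained by normalizing rescaled translates of one bump function. Let $p_Q$ attain $E(u;Q^*)$, and set $v=\sum_Q\varphi_Qp_Q$.

Only the at most $3^d$ cubes $Q'$ that meet $Q$ contribute to $v$ near $Q$. Each of them satisfies $Q\subset(Q')^*\subset Q^{**}$, so $|u-p_{Q'}|\le e_Q$ on $Q$. Part (i) follows because $v(x)$ is a convex combination of the values $p_{Q'}(x)$.

Next, $v-p_Q=\sum_{Q'}\varphi_{Q'}(p_{Q'}-p_Q)$, and $|p_{Q'}-p_Q|\le2e_Q$ on $Q$. The Leibniz rule and \eqref{eq:poly} give (ii).

For (iii), inequality \eqref{eq:interp} and part (ii) give
\begin{align}
\int_SV^q\le C\int_S\bigl(|v|^q+\kappa^{-q}e^q\bigr). \label{eq:absorb}
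\end{align}
By \eqref{eq:poly} and (ii), the oscillation of $p_Q$ on $Q$ is at most
\[
Cs\sum_{|a|=1}\langle|\partial^ap_Q|\rangle_Q\le C\{(s/r)\langle V\rangle_Q+e_Q\}.
\]
By (i), $\inf_Q|p_Q|\le m_Q+e_Q$ and $|v-p_Q|\le2e_Q$ on $Q$. Hence $\sup_Q|v|\le m_Q+Ce_Q+C(s/r)\langle V\rangle_Q$. Jensen's inequality then gives
\[
\int_S|v|^q\le C\int_S(m^q+e^q)+C(s/r)^q\int_SV^q.
\]
Substitute this into \eqref{eq:absorb}. When $c_0$ is small, the last term is absorbed into the left side.
\end{proof}

The second lemma is a form of the Hlawka--Zaremba inequality \cite{zaremba}.

\begin{lemma}\label{lem:parts}
Let $\phi$ be a smooth function and $\mu$ a finite signed measure on a cube $S$ of side $r$. Then
\[
\Bigl|\int_S\phi\,d\mu\Bigr|\le2^d\sup_{\Pi}|\mu(\Pi)|\sum_{a\in\{0,1\}^d}r^{|a|}\langle|\partial^a\phi|\rangle_S,
\]
where the supremum is over boxes $\Pi\subset S$.
\end{lemma}

\begin{proof}
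By rescaling, assume $S=[0,1]^d$. In one dimension, integration by parts gives
\[
\phi(x)=\int_0^1\phi(t)\,dt+\int_0^1\bigl(t-\mathbf 1\{x<t\}\bigr)\phi'(t)\,dt.
\]
Applying this in each coordinate yields
\[
\phi(x)=\sum_{a\in\{0,1\}^d}\int_S\partial^a\phi(t)\prod_{j:a_j=1}\bigl(t_j-\mathbf 1\{x_j<t_j\}\bigr)\,dt.
\]
As a function of $x$, each product is a linear combination of at most $2^d$ indicators of boxes, with coefficients in $[-1,1]$. Integrating against $\mu$ proves the claim.
\end{proof}

\section{Proof for the Scheme with Preprocessing}

\begin{proof}[Proof of Proposition \ref{prop:pre}]
Let $C_2$ be a large constant. If $nh^d\le C_2\log n$, the claim follows from $\|\hat f^{\mathrm{pre}}-f^*\|_{L^\infty}\le2B$. Otherwise, tile $I$ by cubes of side $1/\lceil d/h\rceil$. Each has $\ell_p$-diameter at most $h$ and probability at least $ch^d$. By the Chernoff bound, with probability at least $1-1/n$ every cube contains at least $cnh^d$ inputs.

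On this event, each point of $I$ is within $\ell_p$-distance $h$ of at least $cnh^d$ inputs. We apply this to a point where $|f-\hat Y|$ is largest. For every continuous $f$, we obtain
\[
ch^d\|f-\hat Y\|_{L^\infty}^2\le R_n^{\mathrm{pre}}(f)\le\|f-\hat Y\|_{L^\infty}^2.
\]
Consequently,
\[
\|\hat f^{\mathrm{pre}}-\hat Y\|_{L^\infty}^2\le Ch^{-d}\Bigl(\inf_{f\in\mF(L,W)}\|f-\hat Y\|_{L^\infty}^2+\frac{\log n}{n}\Bigr).
\]
The infimum is at most $2\Phi_{L,W}^2+2\|\hat Y-f^*\|_{L^\infty}^2$. The claim follows from the triangle inequality after taking expectations, since the exceptional event contributes at most $4B^2/n$.
\end{proof}

\end{document}
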